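# When Policy Gradient has No Spurious Optima: Exact Conditions for Direct and Link-Function Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact policy gradients in finite discounted Markov decision processes with an arbitrary start distribution. Under the direct parameterization, the objective is free of spurious local maxima for all rewards if and only if no reachable state can be avoided. We then consider tabular policies $\pi_{s,a}\propto\psi(\theta_{s,a})$, where the link $\psi$ is smooth, increasing, and vanishes at the lower end of its domain, an end that the flow cannot reach in finite time. Gradient flow converges to the optimal value in every such process, from every initialization, if and only if $\int\psi/\psi'$ diverges at both ends of the domain. We also give the exact condition for each fixed environment, and extend it to small constant step sizes for a class of regular links. Finally, every smooth tabular parameterization whose flow is always globally convergent must have infinite regret on a bandit.

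## 1 Introduction

Xie et al. [n.d.] state that the tabular policy gradient objective of a finite *Markov decision process* (MDP) has no spurious local optima or stationary points.[^1] Gradient domination makes this quantitative [Agarwal et al., 2021; Bhandari and Russo, 2024]. Global convergence with exact gradients is known for softmax policies [Agarwal et al., 2021; Mei et al., 2020a; Liu et al., 2024] and for escort policies [Mei et al., 2020b]. These guarantees treat one parameterization at a time, and they assume that the start distribution covers the relevant states. Agarwal et al. [2021] ask whether softmax needs that assumption. Laroche and Tachet des Combes [2021] replace it, for direct and softmax updates, by the hypothesis that every state receives infinite total update weight.

We give conditions that are both necessary and sufficient. Theorem 1 describes all local maxima of the direct parameterization for any start distribution. Theorem 2, the main result, decides for every environment and every link function whether gradient flow is globally convergent for all rewards and initializations. The answer depends on two integrals. For example:

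- The exponential, softplus and Gaussian links need no coverage.
- The escort (with exponent at least 2) and Gumbel links fail for some rewards in *every* environment that has an avoidable state.
- With three or more actions, logits that grow like $\theta^p$ with $p>2$ can fail even on a bandit.

Theorem 3 and Proposition 1 identify the price of working without coverage. The bandit suboptimality of the flow cannot be integrable in time, and under coverage any smooth non-integrable rate can be attained up to constants.[^2]

[^1]: Their proof uses $d^\pi(s^*)>0$ at the improvable state $s^*$, so it needs a coverage assumption that the statement omits. Suboptimal stationary points are known to occur without one [Bhandari and Russo, 2024; DeWeese and Qu, 2026]. The case $m=0$ of Theorem 1 is their argument.

[^2]: Several ideas are borrowed. Statewise improvement, conservation of the sum of logits, and the ordering argument in Case 1 of Theorem 2 come from the softmax analysis of Agarwal et al. [2021]. Our change of variables is in the spirit of Amid and Warmuth [2020]. Lemma 3 parallels exploration lemmas for sampled softmax updates [Mei et al., 2024; Robertson et al., 2025]. A conflict between speed and reliability, caused by sampling noise, appears in Mei et al. [2021]; in Theorem 3 there is no noise.

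## 2 Main Results

The state set $\mathcal S$ is finite, $\mathcal A=\{1,\dots,k\}$ with $k\ge2$, $\gamma\in(0,1)$, and $H\coloneqq1/(1-\gamma)$. An *environment* consists of these, a transition function $P$, and a start distribution $d^0$. An MDP is an environment with expected rewards $r\in\mathbb R^{\mathcal S\times\mathcal A}$. We write

$$A^\pi(s,a)\coloneqq q^\pi(s,a)-v^\pi(s),\qquad d^\pi(s)\coloneqq\sum_{t\ge0}\gamma^t\Pr(S_t=s\mid\pi),\qquad J(\pi)\coloneqq\sum_s d^0(s)v^\pi(s),$$

and $J^*\coloneqq\max_\pi J(\pi)$. The letters $c$ and $C$ denote positive constants that do not depend on time.

States that no policy reaches do not affect $J$, so we delete them. A remaining state $s$ is *avoidable* if $d^\pi(s)=0$ for some policy $\pi$. Any deterministic policy supported on the actions of $\pi$ then also avoids $s$. Let $m$ be the number of avoidable states. If $d^0$ has full support then $m=0$, and if $m=0$ then $\min_{\pi,s}d^\pi(s)>0$ by compactness.

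We use the balance equation and the performance difference lemma [Kakade and Langford, 2002], which hold for every $d^0$:

$$d^\pi(s')=d^0(s')+\gamma\sum_{s,a}d^\pi(s)\pi_{s,a}P(s,a,s'),\tag{1}$$

$$J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\sum_a\pi'_{s,a}A^\pi(s,a).\tag{2}$$

**Lemma 1.** *Let $T\subseteq\mathcal S$ contain the support of $d^0$. Let $E\subseteq T\times\mathcal A$ contain every pair in $T\times\mathcal A$ that can lead out of $T$. Then every policy satisfies*

$$\sum_{s\notin T}d^\pi(s)\le H\sum_{(s,a)\in E}d^\pi(s)\pi_{s,a}.$$

*Proof.* Call the left sum $Y$ and the right sum $D$. Summing (1) over $s'\notin T$ gives $Y\le\gamma(Y+D)$. $\square$

We begin with the direct parameterization. A policy is *stationary* if no feasible direction has a positive derivative. Let $T(\pi)$ consist of the support of $d^0$ and all states reachable from it using only pairs with $A^\pi(s,a)\ge0$.

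**Theorem 1.** *For any start distribution, the following hold.*

*(a) A policy $\pi$ is a local maximum of $J$ if and only if $A^\pi(s,a)\le0$ for all $s\in T(\pi)$ and all $a$.*

*(b) $J$ takes at most $2^m$ values on its stationary points. For every $m$, there is an MDP whose local maxima take $2^m$ values.*

*(c) If $m=0$, every stationary point is optimal. If $m\ge1$, there is a nonempty open set of rewards for which $J$ has a suboptimal local maximum.*

*Proof.* (a) Suppose that $A^\pi\le0$ on $T=T(\pi)$. Let $E$ be the set of pairs in $T\times\mathcal A$ with negative advantage, and put $D=\sum_Ed^{\pi'}(s)\pi'_{s,a}$. The states in $T$ contribute at most $-cD$ to (2). At every other state,

$$\sum_a\pi'_{s,a}A^\pi(s,a)=\sum_a(\pi'_{s,a}-\pi_{s,a})A^\pi(s,a)\le C\|\pi'-\pi\|.$$

Lemma 1 gives $J(\pi')-J(\pi)\le(-c+CH\|\pi'-\pi\|)D$, which is nonpositive for $\pi'$ near $\pi$.

Conversely, suppose that some $s^*\in T(\pi)$ has an action with positive advantage. Let $\nu$ be uniform, at each state, on the actions with nonnegative advantage. For $\pi'=(1-\varepsilon)\pi+\varepsilon\nu$ with $\varepsilon\in(0,1]$, every state contributes a nonnegative amount to (2), and $s^*$ contributes a positive amount.

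(b) By (2), the derivative of $J$ at $\pi$ toward $\pi'$ is $\sum_sd^\pi(s)\sum_a\pi'_{s,a}A^\pi(s,a)$. Thus a stationary $\pi$ has $A^\pi\le0$ on the support of $d^\pi$. By (2) again, two stationary policies that visit the same states have the same value. There are at most $2^m$ possible sets of visited states.

For sharpness with $m\ge1$, start uniformly on states $s_1,\dots,s_m$. At $s_i$, action 1 pays $0$ and leads to an absorbing state with zero reward. The other actions pay $-1$ and lead to $z_i$. At $z_i$, action 1 pays $0$, the others pay $(1+2^i)/\gamma$, and all lead to the absorbing state. The avoidable states are the $z_i$. Given $B\subseteq\{1,\dots,m\}$, play action 2 at $s_i$ and $z_i$ for $i\in B$, and action 1 elsewhere. By (a) this policy is a local maximum, and its value is $\frac1m\sum_{i\in B}2^i$.

(c) The first claim follows from (b), since optimal policies are stationary. For a deterministic policy $\sigma$, a state $z$ and an action $b\ne\sigma(z)$, define

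$$r_0(s,\sigma(s))=0\ \text{ for all }s,\qquad r_0(z,b)=K,\qquad r_0=-1\ \text{ elsewhere},\tag{3}$$

where $K>0$ is so large that the uniform policy has positive value. Then $v^\sigma=0$, $A^\sigma=r_0$ and $J(\sigma)<J^*$. If $m\ge1$, choose $z$ and $\sigma$ so that $\sigma$ avoids $z$. For all rewards near $r_0$, the policy $\sigma$ is suboptimal, and $A^\sigma(s,a)<0$ whenever $s\ne z$ and $a\ne\sigma(s)$. Hence $z\notin T(\sigma)$, and $\sigma$ is a local maximum by (a). $\square$

We next ask which parameterizations escape these maxima. A *link* is a $C^2$ function $\psi:(l,\infty)\to(0,\infty)$, where $-\infty\le l<\infty$, with $\psi'>0$ and $\psi(\theta)\to0$ as $\theta\downarrow l$. If $l$ is finite, we also require $\int_l d\theta/\psi'(\theta)=\infty$, which keeps the flow inside the domain. The policy is

$$\pi_{s,a}=\psi(\theta_{s,a})/Z_s,\qquad Z_s\coloneqq\sum_b\psi(\theta_{s,b}).$$

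Put $w\coloneqq\psi/\psi'$. The two conditions that matter are

$$\text{(U)}\quad\int^{\infty}w(\theta)\,d\theta=\infty,\qquad\qquad\text{(L)}\quad\int_{l}w(\theta)\,d\theta=\infty.$$

By the policy gradient theorem [Sutton et al., 2000],

$$\frac{\partial J}{\partial\theta_{s,a}}=\frac{g_{s,a}}{w(\theta_{s,a})},\qquad g_{s,a}\coloneqq d^\pi(s)\pi_{s,a}A^\pi(s,a).$$

Note that $\sum_ag_{s,a}=0$ and $|g_{s,a}|\le Cd^\pi(s)\pi_{s,a}$.

Let $G$ be an antiderivative of $w$, let $X$ be its range, and set

$$x_{s,a}\coloneqq G(\theta_{s,a}),\qquad f\coloneqq\psi\circ G^{-1}.$$

Then $\pi_{s,a}\propto f(x_{s,a})$, where $f$ is increasing and tends to $0$ at $\inf X$. Condition (U) says that $\sup X=\infty$, and (L) says that $\inf X=-\infty$. If (U) fails, then $f\to\infty$ at $\sup X$. Indeed, $(\log\psi)'=1/w$, and Cauchy–Schwarz gives $(\theta-\theta_1)^2\le\int_{\theta_1}^\theta w\cdot\int_{\theta_1}^\theta 1/w$.

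We study the *flow* $\dot\theta=\nabla_\theta J$ for every link. We study the *iteration* $\theta(t+1)=\theta(t)+\eta\nabla_\theta J$ for *regular* links, meaning that $w$ is Lipschitz and $\psi/(1+\psi)\le Cw^2$. For the iteration, $\dot x$ stands for $(x(t+1)-x(t))/\eta$, and an integral over time stands for $\eta\sum_t$.

**Lemma 2.** *Fix an MDP and $\theta(0)$. The flow exists for all $t\ge0$. If $\psi$ is regular, there is $\eta_0>0$ such that the iteration stays in the domain for all $\eta\in(0,\eta_0)$. In both cases:*

*(a) each $v^\pi(s)$ is nondecreasing in time, so $A^\pi$ converges to a limit $\bar A$;*

*(b) $\dot x_{s,a}$ equals $g_{s,a}$ times a factor in $[\frac12,2]$;*

*(c) $\int_0^\infty|\dot x_{s,a}-g_{s,a}|<\infty$, and in particular $\sum_ax_{s,a}$ is bounded.*

*Proof.* Fix a state and drop it from the notation. Write $w_a=w(\theta_a)$, $\psi_a=\psi(\theta_a)$ and $d=d^\pi(s)$. Let $\mu$ be the mean of the $x_a(0)$.

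For the flow, $\dot x_a=w_a\dot\theta_a=g_a$, which gives (b) and (c). Also

$$\sum_a\dot\pi_aq_a=d\sum_a(\pi_aA_a/w_a)^2\ge0.$$

This holds at every state, so (2), applied from each start state, gives (a). Since $\int\|\dot\theta\|^2$ is at most the range of $J$, the parameters are bounded on bounded time intervals. The mean of $x$ is conserved, so $Z\ge f(\mu)$ and $|\dot\theta_a|\le C\psi'(\theta_a)$. Hence a finite $l$ cannot be approached in finite time.

For the iteration, we show by induction that $Z\ge f(\mu)/2$ at every state. The constants below do not depend on $\eta$. If the bound holds at the current step, then $\pi_a\le C\psi_a/(1+\psi_a)\le Cw_a^2$. So the increment $\delta_a=\eta g_a/w_a$ satisfies

$$|\delta_a|\le C\eta w_a.$$

If $l$ is finite, then $\int_l1/w=\infty$ forces the Lipschitz function $w$ to vanish at $l$, so $w_a\le C(\theta_a-l)$. For small $\eta$, the step therefore stays in the domain, and $w=w_a(1+O(\eta))$ along it. Marking updated quantities by $+$, we get

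$$x_a^+-x_a=\eta g_a+O(\delta_a^2)=\eta g_a(1+O(\eta)),\qquad\psi_a^+-\psi_a=\psi_a\frac{\delta_a}{w_a}(1+O(\eta)).\tag{4}$$

In particular $Z^+=Z(1+O(\eta))$. Since $\sum_a\psi_aA_a=0$, $\pi_aA_a/w_a=\delta_a/(\eta d)$ and $d\le H$,

$$\sum_a\pi_a^+A_a=\frac1{Z^+}\sum_a(\psi_a^+-\psi_a)A_a\ge\frac1{2\eta H}\sum_a\delta_a^2.$$

This holds at every state, so by (2) the value of the fixed state rises by at least the right side. Values are bounded, so the sum of the $\delta_a^2$ over all steps so far is at most $C\eta$. By (4), the mean of $x^+$ is within $C\eta$ of $\mu$. Hence $Z^+\ge f(\mu)/2$ for small $\eta$. This closes the induction, and the same estimates give (a), (b) and (c). $\square$

**Lemma 3.** *In the setting of Lemma 2, if (U) and (L) hold, then $\int_0^\infty d^\pi(s)\pi_{s,a}=\infty$ for every $s$ and $a$.*

*Proof.* We first show that

$$\int_0^\infty d^\pi(s)\pi_{s,a}<\infty\quad\Longrightarrow\quad\int_0^\infty d^\pi(s)<\infty.\tag{5}$$

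If the left integral is finite, then $|x_{s,a}|\le M$ at all times for some $M$, by Lemma 2(b). Whenever $x_{s,b}\le-M$, we have $\pi_{s,b}\le\pi_{s,a}$, and so $|\dot x_{s,b}|\le Cd^\pi(s)\pi_{s,a}$. The total movement of $x_{s,b}$ at such times is thus finite. Single steps of the iteration are bounded, so every $x_{s,b}$ is bounded below. Their sum is bounded, so they are also bounded above. Since $X=\mathbb R$, they remain in a compact subset of $X$. Therefore $\pi_{s,a}\ge c$, which proves (5).

The integral $\int_0^\infty d^\pi(s)$ diverges on the support of $d^0$. If it diverges at $s$, then by (5) and (1) it diverges at every possible successor of $s$. So it diverges at every state, and (5) gives the claim. $\square$

We can now classify all pairs of an environment and a link.

**Theorem 2.** *Fix an environment and a link. The flow satisfies $J\to J^*$ for every reward and every initialization if and only if at least one of the following holds:*

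1. *both (U) and (L) hold;*
2. *$m=0$ and (U) holds;*
3. *$m=0$ and $k=2$.*

*Otherwise $\sup_tJ<J^*$ for a nonempty open set of pairs $(r,\theta(0))$. For a regular link, the same statements hold for the iteration with any step size below the threshold $\eta_0$ of Lemma 2, which depends on the MDP and on $\theta(0)$.*

*Proof.* **Sufficiency.** By (2) with $\pi'$ optimal, it is enough to show that $\bar A\le0$. Suppose that $\bar A(s,a)>0$, and drop $s$ from the notation. From some time on, $g_a\ge c\,d\,\pi_a$.

*Case 1: (U) and (L) hold.* By Lemma 3, $x_a\to\infty$. Consider any other action $b$.

- If $\bar A_b>0$, then eventually $g_b>0$.
- If $\bar A_b<0$, then $x_b\to-\infty$ by Lemma 3. Hence $\pi_b/\pi_a=f(x_b)/f(x_a)\to0$, and $g_b=o(g_a)$.
- If $\bar A_b=0$, then $g_b=o(g_a)$ along the times when $x_b\le x_a$. At late such times $\dot x_b<\dot x_a$, so the inequality $x_b\le x_a$ persists once it holds. Thus either $g_b=o(g_a)$, or $x_b>x_a$ at all late times.

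Let $B$ be the set of actions with $\bar A_b=0$ and $x_b>x_a$ at all late times. We have shown that eventually $\sum_{b\notin B}g_b>0$, and therefore $\sum_{b\in B}g_b<0$. So $B$ is nonempty, and $\sum_{b\in B}x_b$ is bounded above by Lemma 2(c). This contradicts $x_b>x_a\to\infty$.

*Case 2: $m=0$, (U) holds and (L) fails.* The coordinates of $x$ are bounded below by $\inf X$ and have bounded sum, so they are bounded above. Since $\sup X=\infty$, it follows that $Z$ is bounded. The coordinate $x_a$ eventually increases, so $\pi_a\ge c$. Also $d\ge c$, because $m=0$. Hence $x_a\to\infty$, a contradiction.

*Case 3: $m=0$ and $k=2$.* Let $b$ be the other action. Eventually $g_a=-g_b>0$, so $\pi_a$ increases and $g_a\ge c$. Then $x_a\to\infty$ and $x_b\to-\infty$. This forces $X=\mathbb R$, which is Case 1.

**Necessity.** If none of the three conditions holds, we are in one of two situations:

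- (I) $m\ge1$, and (U) or (L) fails;
- (II) $k\ge3$, and (U) fails.

Take the reward $r_0$ of (3). In (I), choose $z$ and $\sigma$ so that $\sigma$ avoids $z$. In (II), choose them arbitrarily. By continuity, there are a neighborhood $\mathcal R$ of $r_0$ and a set

$$N=\{\pi:\pi_{s,\sigma(s)}>1-\beta\text{ for all }s\},\qquad\beta>0,$$

such that, for every $r\in\mathcal R$,

$$\sup_NJ<J^*\qquad\text{and}\qquad\|A^\pi-r_0\|_\infty\le\tfrac12\ \text{ for all }\pi\in N.$$

We find an open set of initializations from which the policy never leaves $N$, for any $r\in\mathcal R$. The estimates below hold up to the first exit time. For the iteration, they include the step that would cause the exit.

Put $D_s=d^\pi(s)(1-\pi_{s,\sigma(s)})$. At a state $s\ne z$,

$$g_{s,a}\le-\tfrac12d^\pi(s)\pi_{s,a}\quad(a\ne\sigma(s)),\qquad g_{s,\sigma(s)}\ge\tfrac12D_s.$$

So $\pi_{s,\sigma(s)}$ increases, and an exit can occur only at $z$.

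We initialize each $s\neq z$ as follows. If (U) fails, start $x_{s,\sigma(s)}$ within $\varepsilon$ of $\sup X$. Otherwise (L) fails, and we start the coordinates $x_{s,a}$, $a\ne\sigma(s)$, within total distance $\varepsilon$ of $\inf X$. The remaining coordinates start in a fixed open interval with compact closure in $X$. In both cases $\pi_{s,\sigma(s)}>1-\beta$ for small $\varepsilon$. Since $x$ stays in $X$, Lemma 2(b) gives

$$\int D_s\le4\varepsilon\qquad(s\ne z).\tag{6}$$

In (I), apply Lemma 1 to the set of states visited by $\sigma$. It gives $d^\pi(z)\le H\sum_{s\ne z}D_s$. By (6), the vector $x_z$ moves by at most $C\varepsilon$ in total. Fix a closed ball in $X^k$ on which $\pi_{z,\sigma(z)}>1-\beta$, and start $x_z$ in the concentric open ball of half the radius. For small $\varepsilon$ it stays in the larger ball, so there is no exit.

In (II), choose an action $b'\notin\{\sigma(z),b\}$. For the coordinates $(x_{z,a})_{a\ne\sigma(z)}$, fix a closed ball in $X^{k-1}$ on which $f(x_{z,b'})\ge(4K+3)f(x_{z,b})$. Such a ball exists because $f\to0$ at $\inf X$. Start these coordinates in the concentric open ball of half the radius, and start $x_{z,\sigma(z)}$ within $\varepsilon$ of $\sup X$. While they remain in the larger ball and $\pi\in N$,

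$$g_{z,\sigma(z)}\ge d^\pi(z)\Big(\tfrac12\sum_{a\ne\sigma(z),b}\pi_{z,a}-(K+\tfrac12)\pi_{z,b}\Big)\ge\tfrac14D_z.$$

So $x_{z,\sigma(z)}$ increases and $\int D_z\le8\varepsilon$. The other coordinates at $z$ then move by at most $C\varepsilon$, and for small $\varepsilon$ they stay inside the larger ball. Since $f\to\infty$ at $\sup X$, a small $\varepsilon$ also keeps $\pi_{z,\sigma(z)}$ above $1-\beta/2$. Again there is no exit. $\square$

In particular, the flow of a link is globally convergent in every finite MDP exactly when (U) and (L) both hold. Ties between actions are allowed throughout. The table evaluates the two conditions for some links. The first three are regular, so for them Theorem 2 also covers the iteration.

| Link $\psi(\theta)$ | $w(\theta)$ | (U) | (L) |
|---|---|---|---|
| softmax, $e^\theta$ | $1$ | yes | yes |
| softplus, $\log(1+e^\theta)$ | at least $1$ | yes | yes |
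| escort, $\theta^p$ on $(0,\infty)$, $p\ge2$ | $\theta/p$ | yes | no |
| Gaussian distribution function | $\sim1/\lvert\theta\rvert$ at $-\infty$; $\to\infty$ at $+\infty$ | yes | yes |
| Gumbel, $\exp(-e^{-\theta})$ | $e^\theta$ | yes | no |
| $\exp(\operatorname{sgn}(\theta)\lvert\theta\rvert^p)$ for $\lvert\theta\rvert\ge1$, $p>0$ | $\lvert\theta\rvert^{1-p}/p$ | iff $p\le2$ | iff $p\le2$ |

We now turn to general tabular parameterizations. Let $F$ be any $C^2$ map from $\mathbb R^n$ to the interior of the probability simplex on $\mathcal A$, and let $\pi_{s,a}=F_a(\theta_s)$. The *$a$-bandit flow* is $\dot\vartheta=\nabla F_a(\vartheta)$. It is policy gradient on the bandit in which action $a$ pays 1 and the others pay 0. Gradient flows of bounded $C^2$ functions on Euclidean space exist for all time, as in Lemma 2.

**Theorem 3.** *Suppose that the flow of $F$ satisfies $J\to J^*$ in every finite MDP with action set $\mathcal A$, from every initialization. Then for every $a$, every trajectory of the $a$-bandit flow satisfies*

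$$F_a(\vartheta(t))\to1\qquad\text{and}\qquad\int_0^\infty\big(1-F_a(\vartheta(t))\big)\,dt=\infty.\tag{7}$$

*If $k=2$, the converse also holds.*

*Proof.* The limit in (7) follows from the one-state MDP. Suppose that the integral has a finite value $I$ for the trajectory from some $\theta_0$.

Build an MDP with a single start state $s$. Action $a$ pays $0$ and leads to an absorbing state with zero reward. Every other action pays $-1$ and leads to a uniformly random state among $z_1,\dots,z_M$. At $z_i$, action $b$ pays $K(\mathbf 1\{b=a\}-F_a(\theta_0))$ and leads to the absorbing state. Choose $K$ with $\gamma K(1-F_a(\theta_0))>1$, so that $J^*>0$.

Initialize every state at $\theta_0$. By symmetry, all the $z_i$ keep a common parameter $\theta_z$ and a common value $v=K(F_a(\theta_z)-F_a(\theta_0))$. We have

$$J=-(1-F_a(\theta_s))(1-\gamma v),\qquad\dot\theta_s=(1-\gamma v)\nabla F_a(\theta_s),\qquad\dot\theta_z=\frac{\gamma K}{M}(1-F_a(\theta_s))\nabla F_a(\theta_z).$$

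Fix a closed ball around $\theta_0$ on which $\gamma v\le\frac12$. While $\theta_z$ is in this ball, $\theta_s$ follows the bandit trajectory at no less than half its speed, so $\int(1-F_a(\theta_s))\le2I$. Hence $\theta_z$ moves by at most $CI/M$, where $C$ does not depend on $M$. For large $M$ it never leaves the ball, and $J\le0<J^*$ at all times. This proves (7).

For the converse, let $k=2$ and fix a state $s$. With $\Delta=q^\pi(s,1)-q^\pi(s,2)$, the flow is $\dot\theta_s=d^\pi(s)\Delta\,\nabla F_1(\theta_s)$. Then $\sum_a\dot\pi_{s,a}q^\pi(s,a)\ge0$ at every state, so values are nondecreasing and $\Delta$ converges.

Let $\vartheta(\tau)$, $\tau\in\mathbb R$, solve $\vartheta'=\nabla F_1(\vartheta)$ with $\vartheta(0)=\theta_s(0)$. Then $\theta_s(t)=\vartheta(\tau(t))$, where $\dot\tau=d^\pi(s)\Delta$ and $\tau(0)=0$. Run backward, $\vartheta$ is the 2-bandit flow. By (7), the function $p(\tau)=F_1(\vartheta(\tau))$ therefore increases from 0 to 1, and

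$$\int_{-\infty}^0p=\int_0^\infty(1-p)=\infty.$$

If $\int_0^\infty d^\pi(s)\pi_{s,1}<\infty$, then $\int_0^{\tau(t)}p$ is bounded in $t$. So $\tau$ is bounded and $\pi_{s,1}\ge c$. The same argument applies to action 2, and thus (5) holds. As in Lemma 3, $\int_0^\infty d^\pi(s)=\infty$ at every state.

If $\Delta$ has a nonzero limit, then $\tau\to\pm\infty$ with the sign of that limit, and the probability of the better action tends to 1. Whether or not the limit is zero, $\max_aA^\pi(s,a)\to0$. By (2), $J\to J^*$. $\square$

The construction in this proof applies unchanged to links. If (U) or (L) fails, then along the $a$-bandit flow $x_a$ is bounded above, either by $\sup X$ or by conservation of $\sum_bx_b$. Since $\dot x_a=\pi_a(1-\pi_a)\ge\pi_a(0)(1-\pi_a)$, the integral in (7) is finite from every initialization. The flow of such a link therefore fails on some two-step MDP even when it starts from the uniform policy.

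Softmax gradient ascent converges no faster than order $1/t$ [Mei et al., 2020a]. The next result shows that, for flows, the speed limit imposed by global convergence is the non-integrability in (7). For example, the rate $1/(t\log t)$ is attainable.

**Proposition 1.** *Let $\rho:[0,\infty)\to(0,\infty)$ be smooth, with $\rho'<0$, $\rho\to0$ and $\int_0^\infty\rho=\infty$. There is a link satisfying (U) and (L) whose flow, in every MDP with $m=0$, satisfies $J^*-J\le C\rho(ct)$ for all large $t$. The constants depend on the MDP and the initialization.*

*Proof.* Define $f$ on $(-\infty,0]$ by $f(-\int_0^\tau\rho)=\rho(\tau)$. Extend it smoothly to $\mathbb R$ so that $f'>0$ everywhere and $f'/f=x^{-2}$ for large $x$. Then $f$ is bounded. Set

$$\theta(x)=\int_0^x\sqrt{f'/f},\qquad\psi(\theta(x))=f(x).$$

We have $\theta(x)\to\infty$ as $x\to\infty$, $w\,d\theta=dx$, and $\int_ld\theta/\psi'=\int_{-\infty}dx/f=\infty$. So $\psi$ is a link with $X=\mathbb R$.

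The proof of Theorem 2 gives $\bar A\le0$. By (2), the values converge to the optimal values, and $\bar A$ is the optimal advantage function. By (2) again, $J^*-J\le C\sum\pi_{s,a}$, where the sum is over pairs with $\bar A(s,a)<0$.

Each $Z_s$ stays between two positive constants, and $d^\pi(s)\ge c$. For each such pair, therefore, $\pi_{s,a}\le Cf(x_{s,a})$, and eventually $\dot x_{s,a}\le-2cf(x_{s,a})$. By Lemma 3, $x_{s,a}\to-\infty$, so for large $t$ we can write $x_{s,a}=-\int_0^{\tau}\rho$. Then $\dot\tau\ge2c$, and hence $f(x_{s,a})=\rho(\tau)\le\rho(ct)$ for large $t$. $\square$

All of these results concern exact gradients, and we give no convergence rate when $m\ge1$.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76.

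Amid, E. and Warmuth, M. K. (2020). Reparameterizing mirror descent as gradient descent. In *Advances in Neural Information Processing Systems*.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5).

DeWeese, A. and Qu, G. (2026). Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. *arXiv preprint arXiv:2605.10909*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

Laroche, R. and Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. In *Advances in Neural Information Processing Systems*.

Liu, J., Li, W., and Wei, K. (2024). Elementary analysis of policy gradient methods. *arXiv preprint arXiv:2404.03372*.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020a). On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*.

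Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D. (2020b). Escaping the gravitational pull of softmax. In *Advances in Neural Information Processing Systems*.

Mei, J., Dai, B., Xiao, C., Szepesvári, C., and Schuurmans, D. (2021). Understanding the effect of stochasticity in policy optimization. In *Advances in Neural Information Processing Systems*.

Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., and Schuurmans, D. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *Advances in Neural Information Processing Systems*.

Robertson, S., Chu, T., Dai, B., Schuurmans, D., Szepesvári, C., and Mei, J. (2025). REINFORCE converges to optimal policies with any learning rate. In *Advances in Neural Information Processing Systems*.

Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems*.

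Xie, T., Bai, Y., and Thomas, P. S. (n.d.). Policy gradient has no spurious local optima. Manuscript.
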